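# Functional principal components beyond the eigengap barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

When the eigenvalues of a covariance operator decay polynomially, the worst-case squared error for the $j$-th eigenfunction from $N$ curves is at least of order $\min(1,j^2/N)$. Discretization and noise make it larger. We show that this barrier can be crossed for rough curves with a Hölder exponent $H\in(0,1)$ and a smooth local Hölder constant $L$. Up to an error that *decreases* with $j$, the $j$-th eigen-element is a known function of $(H,L)$. This yields an estimator that adapts to $H$ and needs only two noisy points per curve. We prove matching minimax upper and lower bounds, for eigenfunctions and eigenvalues, at every index above an explicit transition. With fully observed Gaussian curves, the entire eigenbasis can be estimated uniformly in $j$, at the minimax rate $(\log N/N)^{1/4}$ in the main case. The phenomenon occurs when the remainder of the process is smoother than its leading part by more than half a derivative, and this threshold is sharp.

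## 1 Introduction

### 1.1 Motivation

Functional principal components analysis (FPCA) summarizes a sample of curves by the eigenvalues $\lambda_j$ and eigenfunctions $\psi_j$ of their covariance. Later components are regarded as harder to estimate, because the gaps between eigenvalues shrink. Suppose that $\lambda_j\asymp j^{-a}$ and that $N$ curves are each observed with noise at $m$ random points. The known minimax error for $\psi_j$ contains the term $jv_j$, so consistency stops at the index $J_0$, where
$$
v_j=\frac{1+j^a/m}{\sqrt N},\qquad J_0=\min\big\{N^{1/2},(Nm^2)^{1/(2a+2)}\big\}. \tag{1}
$$
We call $J_0$ the eigengap barrier.

Wang, Patilea and Klutchnikoff (2023), hereafter WPK, study FPCA for rough curves that satisfy
$$
\mathbb E(X_u-X_v)^2\approx L_t^2|u-v|^{2H}\qquad\text{for } u,v\text{ near }t. \tag{2}
$$
They estimate $H$ and $L$ in order to choose a bandwidth for each eigen-element of fixed index. The present paper shows that these parameters carry much more information. They determine the eigen-elements of high order, including those far beyond $J_0$.

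The statistical literature is as follows. For fully observed curves, Wahl (2022) proved the lower bound $\min(1,j^2/N)$ for the squared error; see Hall and Horowitz (2007) and Jirak and Wahl (2023) for upper bounds. Under random designs, Hall, Müller and Wang (2006) treated fixed $j$, and Zhou, Wei and Yao (2025) allowed $j$ to grow. Yan and Yao (2026) obtained minimax rates for growing $j$, which contain the term $jv_j$. Common designs are studied by Belhakem et al. (2025), Bourarach et al. (2026) and Holzmann and Wilk (2026). Chen and Sanz-Alonso (2024) use local structure for a different target, the precision matrix. To our knowledge, no previous estimator is consistent beyond $J_0$ over a nonparametric class.

On the analytic side, Chigansky and Kleptsyna (2018), building on Ukai (1971), found sharp asymptotics for the eigen-elements of fractional Brownian motion. The phase in (6) below appears in their work. Karol and Nazarov (2020) give leading-order eigenvalue asymptotics for multifractional processes. We need a result that is uniform over an infinite-dimensional class of covariances. Its proof uses several known ideas: the Liouville transformation, Wiener–Hopf factorization, the gluing of half-line eigenfunctions as in Kwaśnicki (2012), a Pohozaev identity as in Fall et al. (2023), and relative perturbation bounds in the spirit of Jirak and Wahl (2023).

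This work has four aims:

1. to express all eigen-elements of high order in terms of $(H,L)$;
2. to estimate them at the minimax rate, from sparse to dense designs;
3. to determine how many of them can be estimated simultaneously;
4. to identify when the eigengap barrier can be crossed.

The table illustrates the answers for $H=1/2$ and covariances that are smooth on each side of the diagonal. Each entry is the order of the index at which consistency ceases.

| Design | Barrier $J_0$ | Eigenfunctions, this paper | Eigenvalues (relative error), this paper |
|---|---|---|---|
| $m\ge 2$ bounded | $N^{1/6}$ | $N^{2/7}$ | $\log j\asymp N^{2/7}$ |
| $m=N^3$ | $N^{1/2}$ | $N^{5/4}$ | $\log j\asymp N^{5/4}$ |
| Fully observed | $N^{1/2}$ | no limit | no limit |

There is no conflict with the earlier lower bounds, whose classes do not impose our local structure. Compared with WPK, we take $H$ constant in $t$, and we strengthen (2) from increments to all linear contrasts. We consider centered curves and a uniform independent design. A varying exponent and common designs are not covered.

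Section 2 presents the method, Section 3 the theorems, and Section 4 some examples. The Appendix contains the formal assumptions and all the proofs.

## 2 Methodology

### 2.1 The data and the losses

Let $X^{(1)},\dots,X^{(N)}$ be independent copies of a centered process $X$ on $[0,1]$ with covariance $\Gamma$. We observe
$$
Y_p^{(i)}=X^{(i)}(T_p^{(i)})+\sigma(T_p^{(i)})e_p^{(i)},\qquad 1\le p\le m,\quad 1\le i\le N, \tag{3}
$$
together with the independent uniform points $T_p^{(i)}$. Here $m\ge2$, and the bounded function $\sigma$ is unknown.

A kernel and its integral operator on $L^2(0,1)$ are denoted by the same letter, and $\|\cdot\|$ is the $L^2$ norm. Eigenvalues are in decreasing order. The losses are
$$
d(\widehat\psi_j,\psi_j)=\min_\pm\|\widehat\psi_j\pm\psi_j\|\qquad\text{and}\qquad|\log(\widehat\lambda_j/\lambda_j)|.
$$

### 2.2 Sample paths regularity and eigen-elements

Throughout, $a=2H+1$ and $\langle\xi\rangle=(1+\xi^2)^{1/2}$. Define the Matérn covariance and a normalizing constant by
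$$
M_a(x)=\frac1{2\pi}\int_{\mathbb R}e^{i\xi x}\langle\xi\rangle^{-a}d\xi,\qquad c_H^{-1}=\frac1\pi\int_{\mathbb R}\frac{1-\cos\xi}{|\xi|^{a}}d\xi .
$$
With $\ell=c_H^{1/2}L$, our version of (2) is
$$
\Gamma(s,t)=\ell(s)\ell(t)M_a(s-t)+R(s,t). \tag{4}
$$
The unknown remainder $R$ need not be stationary or positive. It is dominated by the covariance of a process with $\beta$ more derivatives than $X$, where $0<\beta\le1$. Definition 1 in the Appendix makes this precise. The main case is $\beta=1$, which contains the covariances that are smooth apart from their singularity on the diagonal (Section 4).

The local regularity defines a time change and a unitary operator,
$$
\Lambda=\int_0^1\ell^{2/a},\qquad \kappa(t)=\frac1\Lambda\int_0^t\ell^{2/a},\qquad U_\kappa f=\sqrt{\kappa'}\,f\circ\kappa. \tag{5}
$$
Let $\mu_j=\mu_j(a)$ and $\phi_j=\phi_j(\cdot\,;a)$ be the eigen-elements of $M_a$ on $[0,1]$. They depend on $H$ alone, and are close to $\omega_j^{-a}$ and $\sqrt2\cos(\omega_jt+\theta)$, where
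$$
\theta=\frac{\pi(2H-1)}8,\qquad \omega_j=\pi(j-1)-2\theta. \tag{6}
$$
We shall prove that $\lambda_j\approx\Lambda^a\mu_j$ and $\psi_j\approx U_\kappa\phi_j$ when $\beta>1/2$. It therefore suffices to estimate $a$, $\Lambda$ and $\kappa$.

### 2.3 Estimation of the local regularity

Fix an even, nonzero $w\in C_c^\infty(-1,1)$ whose moments of order $0$ to $3$ vanish. For $K\ge4$ and $t\in I_K=[1/K,1-1/K]$, let $w_{K,t}(s)=\sqrt K\,w(K(s-t))$ and
$$
\widehat V_K(t)=\frac1{Nm(m-1)}\sum_{i=1}^N\sum_{p\ne q}Y_p^{(i)}Y_q^{(i)}\,w_{K,t}(T_p^{(i)})\,w_{K,t}(T_q^{(i)}).
$$
Its mean is close to $K^{-a}c_w(a)\ell^2(t)$, where $c_w(a)=(2\pi)^{-1}\int|\hat w(\xi)|^2|\xi|^{-a}d\xi$ and $\hat w$ is the Fourier transform. This suggests
$$
\widehat a(K)=\log_2\Big(\int_{1/4}^{3/4}\widehat V_K\Big/\int_{1/4}^{3/4}\widehat V_{2K}\Big).
$$
We truncate $\widehat a(K)$ to the admissible range of $a$, and set it to 2 if it is undefined. Comparing two scales is a standard way to estimate $H$; see Istas and Lang (1997), Gloter and Hoffmann (2007) and Golovkine, Klutchnikoff and Patilea (2022). Here the curves are not presmoothed.

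The best frequency and the resulting accuracy are
$$
K_H=\max\big\{m^{1/a},(Nm^2)^{\frac1{2a-1+4\beta}}\big\},\qquad
\epsilon_H=\max\big\{(Nm^{1/a})^{-1/2},(Nm^2)^{-\frac{2\beta}{2a-1+4\beta}}\big\}. \tag{7}
$$
One checks that
$$
\epsilon_H^2=\frac{K_H^{2a-1}}{Nm^2}\qquad\text{and}\qquad K_H^{-2\beta}\le\epsilon_H, \tag{8}
$$
with equality in the second relation when $K_H>m^{1/a}$.

### 2.4 The algorithm

---

**High-order FPCA Algorithm**

**Input:** the function $w$, the order $\beta\in(1/2,1]$, and a range for $H$.

**Step 1: Pilot exponent.** Define $\widetilde H$ by $2\widetilde H+1=\widehat a(4(Nm)^{1/10})$. Let $K$ and $D$ be the smallest powers of two exceeding $4K_{\widetilde H}$ and $\epsilon_{\widetilde H}^{-1/2}$, respectively.

**Step 2: Estimation of $H$.** Set $\widehat a=\widehat a(K)$.

**Step 3: Local variance.** Divide $I_K$ into $D$ equal intervals and fit an affine function to $\widehat V_K$ on each by least squares. Extend the outer pieces to $0$ and $1$, and call the result $\widehat g$. If $\widehat g$ is not positive, replace it by 1.

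**Step 4: Time change.** Set
$$
\widehat\kappa(t)=\int_0^t\widehat g^{1/\widehat a}\Big/\int_0^1\widehat g^{1/\widehat a},\qquad \widehat\Lambda=K\int_0^1\{\widehat g/c_w(\widehat a)\}^{1/\widehat a}.
$$

**Step 5: Eigen-elements.** For every $j\ge1$, return $\widehat\lambda_j=\widehat\Lambda^{\widehat a}\mu_j(\widehat a)$ and $\widehat\psi_j=U_{\widehat\kappa}\phi_j(\cdot\,;\widehat a)$.

---

The $\widehat\psi_j$ form an orthonormal basis. The noise variance is never estimated.

## 3 Theoretical properties

Let $\mathcal P$ be the set of laws satisfying Assumption 1 in the Appendix. Let $\mathcal P_H$ be the subset with exponent $H$, and $\mathcal P_H^+$ the subset with exponent within $1/\log(Nm)$ of $H$. Over $\mathcal P_H^+$, the quantities in (7) vary by bounded factors. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $w$ and on the parameters $\beta,S,\underline H,\overline H$ of the class.

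### 3.1 Representation of the eigen-elements

**Theorem 1.** *Let $1/2<\beta\le1$ and let $\Gamma$ be as in Definition 1. For all $j\ge1$,*
$$
\Big|\log\frac{\lambda_j}{\Lambda^a\mu_j}\Big|\lesssim j^{-2\beta},\qquad d(\psi_j,U_\kappa\phi_j)\lesssim j^{1-2\beta}.
$$
*Moreover, there is a constant $j_0$ such that, for $j\ge j_0$,*
$$
\lambda_j-\lambda_{j+1}\asymp j^{-a-1},\qquad \mu_j=\omega_j^{-a}\{1+O(j^{-2})\},\qquad d\big(\phi_j,\sqrt2\cos(\omega_j\cdot+\theta)\big)\lesssim j^{-1/2}.
$$

In particular, the eigenvalue spacing that is usually assumed in FPCA follows here from local regularity.

### 3.2 Rates of convergence and their optimality

Define
$$
r_j^\psi=\min\{1,\ j^{1-2\beta}+j\epsilon_H\},\qquad r_j^\lambda=j^{-2\beta}+\epsilon_H\{1+|\log(j/K_H)|\}.
$$

**Theorem 2.** *Let $1/2<\beta\le1$ and $\eta>0$. There are $C_\eta$ and $n_\eta$ such that, if $Nm\ge n_\eta$, then under every law in $\mathcal P$ the Algorithm satisfies*
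$$
\mathbb P\Big(d(\widehat\psi_j,\psi_j)\le C_\eta r_j^\psi\ \text{ and }\ |\log(\widehat\lambda_j/\lambda_j)|\le C_\eta r_j^\lambda\ \text{ for all }j\ge1\Big)\ge1-\eta .
$$

These rates are optimal as soon as $j^{-2\beta}\lesssim v_j$, that is, above the index
$$
j_*=\min\big\{N^{1/(4\beta)},(Nm^2)^{1/(2a+4\beta)}\big\}.
$$
For $\beta>1/2$, this index is polynomially smaller than $J_0$.

**Theorem 3.** *There are constants $c,j_1,n_1>0$ such that the following holds for $Nm\ge n_1$, $j\ge j_1$ and $H\in[\underline H,\overline H]$. The infima are over all estimators.*

*(i) If $1/2<\beta\le1$ and $j\ge j_*$, then*
$$
\inf_{\widetilde\psi}\sup_{\mathcal P_H}\mathbb P\big(d(\widetilde\psi,\psi_j)\ge cr_j^\psi\big)\ge\tfrac14,\qquad
\inf_{\widetilde\lambda}\sup_{\mathcal P_H^+}\mathbb P\big(|\log(\widetilde\lambda/\lambda_j)|\ge cr_j^\lambda\big)\ge\tfrac14 .
$$

*(ii) For every $0<\beta\le1$,*
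$$
\inf_{\widetilde\psi}\sup_{\mathcal P_H}\mathbb P\big(d(\widetilde\psi,\psi_j)\ge c\min\{1,j^{1-2\beta},jv_j\}\big)\ge\tfrac14 .
$$

The minimax error for $\psi_j$ thus decreases between $j_*$ and $\epsilon_H^{-1/(2\beta)}$, and then grows as $j\epsilon_H$. Knowing $H$ would not improve it.

For $\beta\le1/2$, part (ii) is the classical bound $\min(1,jv_j)$. Hence the barrier can be crossed if and only if $\beta>1/2$.

For $j<j_*$, direct covariance smoothing is the natural method, and we make no optimality claim for the Algorithm.

### 3.3 Simultaneous estimation

We now include the leading components. This requires Assumption 2, which separates the first $j_0$ eigenvalues.

**Corollary 1.** *Let $1/2<\beta\le1$ and $N\to\infty$, with $m\ge2$ and $J$ depending arbitrarily on $N$. Consider convergence in probability, uniformly over the laws in $\mathcal P_H^+$ that satisfy Assumption 2.*

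*(i) Estimators with $\max_{j\le J}d(\widetilde\psi_j,\psi_j)\to0$ exist if and only if $J\epsilon_H\to0$.*

*(ii) Estimators with $\max_{j\le J}|\widetilde\lambda_j/\lambda_j-1|\to0$ exist if and only if $\epsilon_H\log J\to0$.*

Without noise and discretization, the restriction on $J$ disappears.

**Theorem 4.** *Let $1/2<\beta\le1$. Suppose that $N$ independent centered Gaussian curves are fully observed, with covariance satisfying Definition 1 and Assumption 2. There are estimators, not depending on $H$ or $L$, such that uniformly over this class*
$$
\sup_{j\ge1}d(\widetilde\psi_j,\psi_j)=O_{\mathbb P}\Big\{\Big(\frac{\log N}N\Big)^{\frac12-\frac1{4\beta}}\Big\},\qquad
\sup_{j\ge1}\Big|\log\frac{\widetilde\lambda_j}{\lambda_j}\Big|=O_{\mathbb P}\Big\{\Big(\frac{\log N}N\Big)^{\frac12}\Big\}.
$$
*Both rates are minimax optimal, even when $H$ and $L$ are known.*

The empirical covariance has only $N$ nonzero eigenvalues. Theorem 4 recovers all the eigen-elements, each with its correct index.

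## 4 Examples

Consider a covariance of the form
$$
\Gamma(s,t)=B(s,t)-\tfrac12A(s,t)|s-t|^{2H},\qquad A(t,t)=L_t^2>0, \tag{9}
$$
with symmetric $A,B\in C^8([0,1]^2)$. By Lemma A.1, it satisfies condition (H1) of Definition 1 with $\beta=1$.

For $H=1/2$, the form (9) covers every covariance that is $C^9$ on the closed triangle $\{s\le t\}$ and has a nowhere vanishing kink on the diagonal. To see this, extend it from the triangle to a $C^9$ function $\gamma$ on the square. Then take $B=\{\gamma(s,t)+\gamma(t,s)\}/2$ and $A=\{\gamma(t,s)-\gamma(s,t)\}/(t-s)$.

With constant $H$, the centered simulator of WPK is $X_t=\tau(t)W(\varphi(t))$, where $W$ is a fractional Brownian motion. Suppose that $\tau$ and $\varphi'$ are smooth and positive, and that $\varphi(0)>0$. The covariance then has the form (9). The nondegeneracy condition (H2) also holds. Indeed, in the notation of Section A.1, for $f$ supported in $[\varphi(0),\varphi(1)]$,
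$$
\operatorname{Var}\int fW=\frac{c_H}{2\pi}\int\frac{|\hat f(\xi)-\hat f(0)|^2}{|\xi|^{a}}d\xi\ge c_H\|f-\hat f(0)\delta_0\|_{-a/2}^2\gtrsim\|f\|^2_{-a/2}.
$$
The last step uses multiplication by a smooth cutoff that vanishes at 0.

Both conditions persist when we add any independent process $Z$ with $\mathbb E\|Z\|_{a/2+\beta}^2<\infty$. Processes pinned at a point of $[0,1]$, such as the Brownian bridge, violate (H2) and are not covered.

## A Appendix

### A.1 Local regularity for linear contrasts

Functions on $[0,1]$ are extended by zero, and $\hat f(\xi)=\int e^{-i\xi x}f(x)dx$. For $r\ge0$, let
$$
\|f\|_{-r}^2=\frac1{2\pi}\int\langle\xi\rangle^{-2r}|\hat f(\xi)|^2d\xi,
$$
so that $\|f\|^2_{-a/2}=\langle M_af,f\rangle$. The dual norm $\|\cdot\|_r$ is that of the Sobolev space $W^r$ on $(0,1)$, defined by restriction from $\mathbb R$. The space $W^{a/2}$ is the reproducing kernel Hilbert space of $M_a$. We say that an operator $R$ has *order* $r$ if $|\langle Rf,g\rangle|\lesssim\|f\|_{-r}\|g\|_{-r}$.

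Fix $0<\underline H<1/2<\overline H<1$, $S\ge4$ and $0<\beta\le1$.

**Definition 1.** A continuous covariance $\Gamma$ belongs to $\mathcal G(\beta,S)$ if there are $H\in[\underline H,\overline H]$ and $\ell\ge1/S$, with $\|\ell\|_{C^8}\le S$, such that for all $f\in L^2(0,1)$:

- (H1) $\ \big|\langle\Gamma f,f\rangle-\|\ell f\|^2_{-a/2}\big|\le S\|f\|^2_{-a/2-\beta}$;
- (H2) $\ \langle\Gamma f,f\rangle\ge S^{-1}\|f\|^2_{-a/2}$.

By polarization, (H1) says that $R$ in (4) has order $a/2+\beta$. Letting $f$ approach $\delta_u-\delta_v$ gives (2).

Multiplication by $\ell$ and the operators $U_\kappa^{\pm1}$ are bounded on $W^0$ and $W^3$. By interpolation and duality, they are bounded for $\|\cdot\|_{-r}$ when $0\le r\le3$. In particular, $\langle\Gamma f,f\rangle\lesssim\|f\|_{-a/2}^2$.

The series of the modified Bessel function gives
$$
M_a(x)=B_a(x)+A_a(x)|x|^{2H},\qquad A_a(0)=-1/(2c_H). \tag{10}
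$$
The functions $A_a,B_a$ are even and entire, with local bounds that are uniform in $H\in[\underline H,\overline H]$.

**Lemma A.1.** *Let $A,B\in C^8([0,1]^2)$ be symmetric, with $A(t,t)=0$. Then $B+A|s-t|^{2H}$ has order $a/2+1$, with a constant controlled by the $C^8$ norms. Consequently, (9) satisfies (H1) with $\beta=1$ for some $S$, and $\ell M_a\ell-\Lambda^aU_\kappa M_aU_\kappa^*$ has order $a/2+1$.*

*Proof.* Put $r=a/2+1<5/2$. By symmetry, $A=(s-t)^2G$ with $G\in C^6$. Extend $G$ to a compactly supported $C^6$ function on $\mathbb R^2$. The Cauchy–Schwarz inequality gives
$$
\iint|\hat G(p,q)|\langle p\rangle^r\langle q\rangle^r\,dp\,dq\lesssim1,
$$
and the same holds for $B$. Since $\|e^{ip\,\cdot}f\|_{-r}\lesssim\langle p\rangle^r\|f\|_{-r}$, Fourier inversion reduces the claim to the kernels $1$ and $|s-t|^{a+1}$. After multiplication by a smooth cutoff in $s-t$, both have Fourier transform $O(\langle\xi\rangle^{-a-2})$. They therefore have order $r$.

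The claim about (9) now follows from (10). Finally, $\Lambda^aU_\kappa M_aU_\kappa^*$ has kernel $\Lambda^a\sqrt{\kappa'(s)\kappa'(t)}\,M_a(\kappa(s)-\kappa(t))$. Its coefficient of $|s-t|^{2H}$ is $C^8$, and on the diagonal it equals $\Lambda^a\kappa'(t)^aA_a(0)=\ell^2(t)A_a(0)$. This matches the coefficient of $\ell M_a\ell$. ∎

### A.2 Assumptions

**Assumption 1.**

1. The process $X$ is measurable and centered, with $\Gamma\in\mathcal G(\beta,S)$. For every symmetric Hilbert–Schmidt operator $Q$, $\operatorname{Var}\langle X,QX\rangle\le S\operatorname{tr}(Q\Gamma Q\Gamma)$.
2. In (3), the errors are iid, centered and of unit variance, and $\sigma^2\le S$. The curves, design points and errors are mutually independent.

The variance condition holds for Gaussian processes. For suitable $S$, it also holds for independent scores with bounded kurtosis. Taking $Q$ of rank one gives $\mathbb E\langle X,f\rangle^4\lesssim\langle\Gamma f,f\rangle^2$, and Fatou's lemma then gives $\mathbb EX_t^4\lesssim1$.

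**Assumption 2.** We have $\lambda_j-\lambda_{j+1}\ge c_0$ for $j\le j_0$. The fixed constant $c_0>0$ is at most half the smallest of these gaps for the operators $M_a$.

The smallest such gap is positive by Lemma A.4 below and compactness of the range of $a$.

### A.3 Regularity estimation

**Lemma A.2.** *Under Assumption 1, with $g=c_w(a)\ell^2$,*
$$
\sup_{I_K}|K^a\mathbb E\widehat V_K-g|\lesssim K^{-2\beta},\qquad
\operatorname{Var}\Big(K^a\int_{I_K}f\widehat V_K\Big)\lesssim\frac{(1+K^a/m)^2}{NK}\|f\|^2 .
$$
*The same bounds hold for $\langle X,w_{K,t}\rangle^2$ in place of $\widehat V_K(t)$, with $N=1$ and $m=\infty$.*

*Proof.* Write $w_t=w_{K,t}$. Then $\mathbb E\widehat V_K(t)=\langle\Gamma w_t,w_t\rangle$. The vanishing moments give $\|w_t\|_{-r}\lesssim K^{-r}$ for $r\le5/2$, so $R$ contributes $O(K^{-a-2\beta})$ to this mean. They also show that the smooth part of $\ell M_a\ell$ in (10) contributes $O(K^{-5})$.

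With $A(s,t)=\ell(s)\ell(t)A_a(s-t)$, the singular part contributes
$$
K^{-a}\iint A(t+x/K,t+y/K)|x-y|^{2H}w(x)w(y)\,dx\,dy .
$$
The linear Taylor terms vanish because $w$ is even. This leaves $K^{-a}\{c\,\ell^2(t)+O(K^{-2})\}$, and the case $\ell\equiv1$ identifies $c=c_w(a)$.

For the variance, let $Q$ be a bounded symmetric kernel, and for one curve set
$$
Z_Q=\frac1{m(m-1)}\sum_{p\ne q}Y_pY_qQ(T_p,T_q).
$$
Given $X$, this is a U-statistic with mean $\langle X,QX\rangle$. Hoeffding's variance formula gives
$$
\operatorname{Var}Z_Q\le\operatorname{Var}\langle X,QX\rangle+\frac4m\mathbb E\big[Y_1^2(QX)^2(T_1)\big]+\frac4{m^2}\mathbb E\big[Y_1^2Y_2^2Q^2(T_1,T_2)\big].
$$
By the fourth moment bounds, with $\Gamma_m=\Gamma+I/m$,
$$
\operatorname{Var}Z_Q\lesssim\operatorname{tr}(Q\Gamma Q\Gamma)+\frac{\operatorname{tr}(Q\Gamma Q)}m+\frac{\operatorname{tr}Q^2}{m^2}\le\operatorname{tr}(Q\Gamma_mQ\Gamma_m). \tag{11}
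$$
For $Q=\int_{I_K}f(t)\,w_t\otimes w_t\,dt$, Schur's test bounds the right side by $\|f\|^2\sup_t\int_{I_K}\langle\Gamma_mw_t,w_u\rangle^2du$.

For $h\in L^2(I_K)$, the function $w_h=\int h(u)w_u\,du$ has Fourier transform $K^{-1/2}\hat h(\xi)\hat w(\xi/K)$. Hence
$$
\langle\Gamma_mw_t,w_h\rangle^2\le\langle\Gamma_mw_t,w_t\rangle\langle\Gamma_mw_h,w_h\rangle\lesssim K^{-1}(K^{-a}+1/m)^2\|h\|^2 .
$$
Taking the supremum over $\|h\|=1$ and averaging over the $N$ curves proves the variance bound. ∎

**Lemma A.3.** *Let $\beta>1/2$ and $Nm\to\infty$. Uniformly over $\mathcal P$, each of*
$$
|\widehat a-a|,\qquad\|\widehat\kappa-\kappa\|,\qquad\|\widehat\kappa'-\kappa'\|_\infty^2,\qquad\big|\log(\widehat\Lambda^{\widehat a}/\Lambda^a)-(\widehat a-a)\log K_H\big|
$$
*is $O_{\mathbb P}(\epsilon_H)$.*

*Proof.* Write $\epsilon=\epsilon_H$, and note that $\epsilon\le(Nm)^{-1/7}$. Lemma A.2 gives $\widetilde H-H=O_{\mathbb P}\{(Nm)^{-1/20}\}$. With probability tending to one, $(K,D)$ is therefore one of boundedly many deterministic pairs with $K\asymp K_H$ and $D\asymp\epsilon^{-1/2}$. It suffices to treat one such pair.

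By (8), both the bias and the standard deviation in Lemma A.2 are then $O(\epsilon)$. This gives $\widehat a-a=O_{\mathbb P}(\epsilon)$.

Also by (8), $D\lesssim K$. The linear fitting map of Step 3 is thus bounded in $L^2$ and in $L^\infty$, and it reproduces $g$ with uniform error $O(D^{-2})$. Before the positivity correction, we have $K^a\widehat g=g+e_0+e_1$. Here $e_0$ is deterministic with $\|e_0\|_\infty\lesssim\epsilon$, while $e_1$ is piecewise affine with $\mathbb E\langle e_1,f\rangle^2\lesssim\epsilon^2\|f\|^2$. It follows that
$$
\mathbb E\|e_1\|_\infty^2\lesssim D\,\mathbb E\|e_1\|^2\lesssim D^2\epsilon^2\asymp\epsilon .
$$
So $\widehat g>0$ with probability tending to one. By Taylor's formula, uniformly on $[0,1]$,
$$
(K^a\widehat g)^{1/\widehat a}=g^{1/a}+a^{-1}g^{1/a-1}e_1+O_{\mathbb P}(\epsilon).
$$
For every $t$, the integral of the middle term over $[0,t]$ has second moment $O(\epsilon^2)$. This proves the bounds on $\widehat\kappa$ and $\widehat\kappa'$. It also gives $\widehat\Lambda^{\widehat a}=K^{\widehat a-a}\Lambda^a\{1+O_{\mathbb P}(\epsilon)\}$. ∎

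### A.4 Technical results

We first study $M=M_a$ on $[0,1]$. All bounds are uniform in $a$. Put
$$
\nu_k=\mu_k^{-1/a},\qquad b_k=\|\phi_k\|_{-a/2-1}/\sqrt{\mu_k}\in(0,1).
$$
Since $|1-x^a|\ge|1-x|$ for $x>0$, any positive $\mu=\nu^{-a}$ and $\mu'=\nu'^{-a}$ satisfy
$$
\frac{\mu}{|\mu-\mu'|}\le\frac{\nu'}{|\nu-\nu'|},\qquad \frac{\sqrt{\mu\mu'}}{|\mu-\mu'|}\le\frac{\sqrt{\nu\nu'}}{|\nu-\nu'|}. \tag{12}
$$

**Lemma A.4.**

1. *For $0\le r\le a/2+1$, we have $\|\phi_k\|_r\lesssim\nu_k^r$.*
2. *The function $\mathcal B(x)=\sup_a\sum_{\nu_k\ge x}b_k^2$ is bounded and tends to zero as $x\to\infty$.*
3. *All the $\mu_k$ are simple, and $\nu_{k+1}-\nu_k\gtrsim1$ once $\nu_k$ exceeds a constant.*

*Proof.* (1) The equation $\mu_k\phi_k=M*\phi_k$ gives $\|\phi_k\|_a\le\nu_k^a$, and interpolation covers $r\le a$. If $r>a$, then $r-a\le1/2-\underline H$. Extension by zero is then bounded on $W^{r-a}$, so $\|\phi_k\|_r\lesssim\nu_k^a\|\phi_k\|_{r-a}\lesssim\nu_k^r$.

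(2) Let $\Phi_{a,x}(\xi)=\sum_{\nu_k\ge x}|\hat\phi_k(\xi)|^2/\mu_k$. This is the supremum of $|\hat f(\xi)|^2$ over finite linear combinations $f$ of these $\phi_k$ with $\|f\|_{-a/2}=1$. Therefore
$$
\Phi_{a,x}(\xi)\le\|e^{i\xi\cdot}\|^2_{a/2}\lesssim\langle\xi\rangle^a,\qquad \sum_{\nu_k\ge x}b_k^2=\frac1{2\pi}\int\langle\xi\rangle^{-a-2}\Phi_{a,x}(\xi)\,d\xi .
$$
By dominated convergence, it suffices to show that $\hat f_n(\xi)\to0$ whenever $a_n\to a$, $x_n\to\infty$ and $f_n$ is such a combination.

Along a subsequence, $\langle\xi\rangle^{-a_n/2}\hat f_n$ converges weakly in $L^2$. Then $f_n\to f$ and $M_{a_n}*f_n\to M_a*f$ as distributions, where $f$ is supported in $[0,1]$ and $\|f\|_{-a/2}\le1$. Since $\|M_{a_n}f_n\|^2\le x_n^{-a_n}\to0$, we have $M_a*f=0$ on $(0,1)$.

Thus $f$ is orthogonal to $C_c^\infty(0,1)$ for the inner product of $\|\cdot\|_{-a/2}$. It also lies in the closure of that space, as one sees by contracting its support and mollifying. Hence $f=0$, and $\hat f_n(\xi)\to0$ because the supports are bounded.

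(3) A Fourier transform shows that $xM_a'(x)=(a-1)M_a(x)-aM_{a+2}(x)$. Differentiate the eigenvalue equation, multiply by $x=(x-y)+y$, and integrate by parts in $y$. This gives
$$
\mu_kx\phi_k'=a\mu_k\phi_k-aM_{a+2}\phi_k-M(\cdot-1)\phi_k(1)+M(y\phi_k').
$$
Taking the inner product with $\phi_l$,
$$
(\mu_k-\mu_l)\langle x\phi_k',\phi_l\rangle=a\mu_k\mathbf 1\{k=l\}-a\langle M_{a+2}\phi_k,\phi_l\rangle-\mu_l\phi_k(1)\phi_l(1). \tag{13}
$$
For $k=l$, this reads $\phi_k(1)^2=a(1-b_k^2)>0$. No eigenfunction vanishes at 1, so every eigenspace has dimension one.

For $k=l+1$ with $\nu_l$ large, part (2) gives $b_k,b_l\le1/2$. Since $|\langle M_{a+2}\phi_k,\phi_l\rangle|\le b_kb_l\mu_l$, the right side of (13) has modulus at least $\mu_l/2$. Part (1) then gives $1-\mu_k/\mu_l\gtrsim1/\nu_k$, which implies $\nu_k-\nu_l\gtrsim1$. ∎

The next lemma constructs an eigenfunction on the half-line.

**Lemma A.5.** *Let $\omega\ge2$, $\nu=\langle\omega\rangle$ and $\mu=\nu^{-a}$. There is a real function*
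$$
F(x)=\{\cos(\omega x+\theta_\omega)+h(x)\}\mathbf 1\{x>0\},\qquad h(x)=\int_1^\infty e^{-ux}\varrho(u)\,du,
$$
*such that $M*F=\mu F$ on $(0,\infty)$. The phase is continuous in $\omega$, with $\theta_\omega=\theta+O(1/\omega)$. The density $\varrho$ and the Laplace transform $\mathcal F$ of $F$ satisfy*
$$
|\varrho(u)|\lesssim\frac{\omega^{-1-a/2}u^{a/2}}{(1+u/\omega)^{1+3a/2}},\qquad |\mathcal F(i\xi)|\lesssim\omega^{-1-a/2}\langle\xi\rangle^{a/2}\quad(|\xi|\le\omega/2). \tag{14}
$$
*In particular, $|h(x)|\lesssim(1+\omega x)^{-3/2}$ and $|h'(x)|\lesssim\omega(1+\omega x)^{-5/2}$.*

*Proof.* **Factorization.** Let $\alpha=\pi(a/2-1)=4\theta$, so that $|\alpha|<\pi/2$. The function $G(\zeta)=(1-\zeta^{a/2})/(1-\zeta)$ is analytic and zero-free off $(-\infty,0]$. Its argument at $-v+i0$ is $\eta(v)=\arg(1+v^{a/2}e^{i\alpha})$, and
$$
|\eta(v)|\lesssim\min(1,v^{a/2}),\qquad \eta(v)+\eta(1/v)=\alpha. \tag{15}
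$$
For $z\notin(-\infty,-1]$, define
$$
\Xi(z)=\exp\Big\{\frac1\pi\int_1^\infty\eta\Big(\frac{u^2-1}{\nu^2}\Big)\Big(\frac1{u+z}-\frac1u\Big)du\Big\}.
$$
Cauchy's formula gives
$$
\log\frac{G(\zeta)}{G(\zeta_0)}=-\frac1\pi\int_0^\infty\eta(v)\Big(\frac1{v+\zeta}-\frac1{v+\zeta_0}\Big)dv .
$$
Take $\zeta=(1-z^2)/\nu^2$ and $\zeta_0=\nu^{-2}$, and substitute $v=(u^2-1)/\nu^2$. This yields $\Xi(z)\Xi(-z)=G(\nu^{-2})/G(\zeta)$.

For $\operatorname{Re}z\ge-1/2$, (15) allows us to replace $\eta$ by $\alpha\mathbf 1\{u>\omega\}$ in the exponent of $\Xi$, with a bounded error. Hence $|\Xi(z)|\asymp(1+|z|/\omega)^{1-a/2}$ in that half-plane.

Now define
$$
\mathcal F(z)=C\,\frac{(1+z)^{a/2}\,\Xi(z)}{z^2+\omega^2}=C'\frac{(1+z)^{a/2}}{\Xi(-z)(1-\zeta^{a/2})}, \tag{16}
$$
with $C>0$ chosen so that the residue at $i\omega$ has modulus $1/2$. Then $C\asymp\omega^{1-a/2}$ and $C'=CG(\nu^{-2})/\nu^2\asymp\omega^{-1-a/2}$. The second bound in (14) follows.

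**Inversion.** The two expressions in (16) show that $\mathcal F(z)=O(1/|z|)$ at infinity. Its only singularities are the poles $\pm i\omega$ and the cut $(-\infty,-1]$, on which it has continuous boundary values. By Cauchy's formula,
$$
\mathcal F(z)=\frac{e^{i\theta_\omega}}{2(z-i\omega)}+\frac{e^{-i\theta_\omega}}{2(z+i\omega)}+\int_1^\infty\frac{\varrho(u)}{u+z}du,
$$
where, with $v=(u^2-1)/\nu^2$,
$$
\varrho(u)=-\frac1\pi\operatorname{Im}\mathcal F(-u+i0)=-\frac{C'\sin(\pi a/2)\,(u-1)^{a/2}}{\pi\,\Xi(u)\,|1+v^{a/2}e^{i\alpha}|^2}.
$$
This gives the form of $F$. Since $|1+v^{a/2}e^{i\alpha}|^2\ge1+v^a$, it also gives the first bound in (14). The bounds on $h$ and $h'$ follow by integration, using $a>1$.

On the line $\operatorname{Re}z=1/4$, the two-sided Laplace transform of $M*F-\mu F$ is
$$
\{(1-z^2)^{-a/2}-\mu\}\mathcal F(z)=C'(1-z)^{-a/2}/\Xi(-z).
$$
This is analytic and $O(1/(1+|z|))$ for $\operatorname{Re}z\le1/4$. By the Paley–Wiener theorem, $M*F-\mu F$ vanishes on $(0,\infty)$.

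**Phase.** With $u=(1+\nu^2y^2)^{1/2}$, the argument of the residue is
$$
\theta_\omega=\frac a2\arctan\omega-\frac\pi2-\frac1\pi\int_0^\infty\frac{\eta(y^2)}{1+y^2}\,\frac{\omega y}{u}\,dy .
$$
Since $0\le1-\omega y/u\le(1+y^2)/u^2$, replacing $\omega y/u$ by 1 costs $O(1/\omega)$. By (15), the resulting integral equals $\pi\alpha/4$. Hence $\theta_\omega=\alpha/2-\alpha/4+O(1/\omega)$. ∎

For large $j$, choose $\omega=\omega_j+O(1/j)$ such that $\omega+2\theta_\omega=\pi(j-1)$. With $\varsigma=(-1)^{j-1}$, define on $[0,1]$
$$
q_j(x)=\sqrt2\{\cos(\omega x+\theta_\omega)+h(x)+\varsigma h(1-x)\}. \tag{17}
$$
By Lemma A.5, $\|q_j\|=1+O(1/j)$, $\|q_j\|_\infty\lesssim1$ and $\|q_j'\|_\infty\lesssim j$.

**Theorem A.1.** *For large $j$, we have $\nu_j=\omega_j+O(1/j)$ and $d(\phi_j,q_j)\lesssim1/j$. For all $j,k\ge1$,*
$$
\nu_j\asymp j,\qquad|\nu_j-\nu_k|\asymp|j-k|,\qquad b_j\lesssim1/j, \tag{18}
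$$
$$
|\partial_a\log\mu_j+\log j|\lesssim1,\qquad\|\partial_a\phi_j\|\lesssim j. \tag{19}
$$

*Proof.* **Step 1: the residual.** Let $e(x)=h(x)\mathbf 1\{x>1\}+\varsigma h(1-x)\mathbf 1\{x<0\}$. By (14), $|\hat e(\xi)|\lesssim j^{-1-a/2}/\langle\xi\rangle$. By the choice of $\omega$, we have almost everywhere on $\mathbb R$
$$
q_j(x)/\sqrt2=F(x)+\varsigma F(1-x)-\cos(\omega x+\theta_\omega)-e(x).
$$
Therefore $Mq_j-\mu q_j=-\sqrt2\,M*e$ on $(0,1)$. For $|\xi|\le\omega/2$, we also get $\hat q_j(\xi)/\sqrt2=\mathcal F(i\xi)+\varsigma e^{-i\xi}\mathcal F(-i\xi)-\hat e(\xi)$. Using (14), and Plancherel's identity for $|\xi|>\omega/2$, we obtain
$$
\|Mq_j-\mu q_j\|_{a/2+1}\lesssim j^{-1-a/2},\qquad\|q_j\|_{-a/2-1}\lesssim j^{-1-a/2}. \tag{20}
$$
Let $x_k=\langle q_j,\phi_k\rangle$. The first bound in (20) and duality, followed by (12), give
$$
|x_k|\,|\mu_k-\mu|\lesssim\frac{b_k}j\sqrt{\mu\mu_k},\qquad |x_k|\,|\nu_k-\nu|\lesssim\frac{b_k}j\sqrt{\nu\nu_k}. \tag{21}
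$$

**Step 2: the index.** Split Parseval's sum according to whether $\nu_k\in[\nu/2,2\nu]$. By (21),
$$
1\lesssim\frac{\mathcal B(0)}{j^2}+\frac{\mathcal B(\nu/2)}{\min_k|\nu_k-\nu|^2}.
$$
Hence some $k=k(j,a)$ satisfies $\nu_k-\omega_j\to0$ as $j\to\infty$, uniformly in $a$. By Lemma A.4(3), this $k$ is unique for large $j$. Since $\nu_k$ and $\omega_j$ are continuous in $a$, it is locally constant in $a$, and so constant.

For $a=2$, the kernel is $e^{-|x|}/2$. Its $k$-th eigenvalue is $(1+y^2)^{-1}$, where $y>0$ solves $y-2\arctan(1/y)=\pi(k-1)$. Thus $k(j,a)=k(j,2)=j$.

This proves the first two claims in (18); bounded indices are handled by simplicity and compactness in $a$. It also gives $|\nu_k-\nu|\asymp|k-j|$ for $k\ne j$, and then $|x_j|\to1$ by (21).

**Step 3: the decay of $b_j$.** Take the norm $\|\cdot\|_{-a/2-1}$ in $x_j\phi_j=q_j-\sum_{k\ne j}x_k\phi_k$. By (20), (21) and (12),
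$$
b_j\lesssim\frac1j+\sum_{k\ne j}\frac{b_k^2}{|k-j|}\lesssim\frac1j+\sum_{k\ge j/2,\ k\ne j}\frac{b_k^2}{|k-j|}. \tag{22}
$$
Let $B_n=\sum_{k\ge n}b_k^2$. Young's convolution inequality gives $B_{2n}\le C/n+CB_n^2$. Since $B_n\to0$ uniformly in $a$, we have $2nB_{2n}\le2C+nB_n/2$ for large $n$. Hence $B_n\lesssim1/n$, and (22) gives $b_j\lesssim1/j$.

Returning to (21), we get $|\nu_j-\nu|\lesssim1/j$ and
$$
\sum_{k\ne j}x_k^2\lesssim \frac1j\sum_{k\ne j}\frac1{k(k-j)^2}\lesssim j^{-2}.
$$
This proves the first sentence of the theorem.

**Step 4: dependence on $a$.** The map $a\mapsto M_a$ is smooth in operator norm and its eigenvalues are simple. The operator $Q=\partial_aM_a+(\log j)M_a$ has symbol $-\langle\xi\rangle^{-a}\log(\langle\xi\rangle/j)$, and
$$
\partial_a\log\mu_j+\log j=\frac{\langle Q\phi_j,\phi_j\rangle}{\mu_j},\qquad\partial_a\phi_j=\sum_{k\ne j}\frac{\langle Q\phi_j,\phi_k\rangle}{\mu_j-\mu_k}\phi_k .
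$$
The functions $\langle\xi\rangle^{-a/2}\hat\phi_k/\sqrt{2\pi\mu_k}$ are orthonormal. Bessel's inequality and $\log^2y\lesssim y^a+y^{-2}$ give
$$
\sum_k\frac{\langle Q\phi_j,\phi_k\rangle^2}{\mu_k}\lesssim j^{-a}+j^2\|\phi_j\|^2_{-a/2-1}\lesssim\mu_j .
$$
By (12), $\mu_j\mu_k/(\mu_j-\mu_k)^2\lesssim j^2$ for $k\ne j$. This proves (19). ∎

The last lemma serves for the lower bounds. Let $\|\cdot\|_\otimes$ be the norm of $W^{a/2}\otimes W^{a/2}$. Let $P_0$ be the law of the data when the curves and errors are Gaussian, $\Gamma=M$ and $\sigma\equiv1$.

**Lemma A.6.** *Let $M+\Delta'+\Delta''$ be a covariance with $\sup_t|\Delta''(t,t)|\le1/2$. Let $P_1$ be the corresponding Gaussian model with $\sigma^2(t)=1-\Delta''(t,t)$. Then*
$$
\mathrm{TV}^2(P_0,P_1)\lesssim N\big\{\|\Delta'\|_\otimes^2+m^2\|\Delta''\|^2\big\}.
$$
*A stationary kernel $\Delta$ with symbol $\langle\xi\rangle^{-a}\vartheta(\xi)$ satisfies $\|\Delta\|_\otimes^2\lesssim\int\vartheta^2$.*

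*Proof.* Consider two centered Gaussian vectors, and let $A=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. Their total variation distance is at most $2\|A\|_F$. This is trivial if $\|A\|_F>1/2$. Otherwise the Kullback–Leibler divergence is at most $\|A\|_F^2/2$, and Pinsker's inequality applies.

Condition on the design and consider one curve. The evaluation map $\mathcal J:W^{a/2}\to\mathbb R^m$ satisfies $\Sigma_0=\mathcal J\mathcal J^*+I$. Thus $\Sigma_0^{-1/2}\mathcal J$ and $\Sigma_0^{-1/2}$ are contractions. The diagonal of $\Delta''$ is cancelled by the noise variance, so
$$
\|A\|_F^2\le2\|\Delta'\|_\otimes^2+2\sum_{p\ne q}\Delta''(T_p,T_q)^2 .
$$
Summing over the curves and averaging over the design proves the first claim.

For the second, extend $\Delta$ to $\mathbb R^2$ as $\chi(s)\Delta(s-t)$, with $\chi$ a smooth cutoff. The squared norm of this extension is a constant times
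$$
\iint\langle\xi\rangle^a\langle\xi'\rangle^{-a}\vartheta^2(\xi')|\hat\chi(\xi+\xi')|^2\,d\xi\, d\xi'\lesssim\int\vartheta^2. \qquad∎
$$

### A.5 Main results: proofs

*Proof of Theorem 1.* By Lemma A.1 and (H1), $\Lambda^{-a}U_\kappa^*\Gamma U_\kappa-M$ has order $a/2+\beta$. Hölder's inequality and (18) give $\|\phi_k\|_{-a/2-\beta}\lesssim\sqrt{\mu_k}\,k^{-\beta}$. Using (H2) as well, we can write, in the basis $(\phi_k)$,
$$
\Lambda^{-a}U_\kappa^*\Gamma U_\kappa=M^{1/2}(I+E)M^{1/2},\qquad|E_{kl}|\lesssim(kl)^{-\beta},\qquad cI\preceq I+E\preceq CI .
$$
Since $2\beta>1$, we have $\|E\phi_k\|\lesssim k^{-\beta}$. Hence
$$
E'=(I+E)^{-1}-I=-E+E(I+E)^{-1}E
$$
also satisfies $|E'_{kl}|\lesssim(kl)^{-\beta}$.

Let $(\lambda,\psi)$ be an eigenpair of $M^{1/2}(I+E)M^{1/2}$ with $\lambda$ small. Let $\mu_n$ be an eigenvalue of $M$ closest to $\lambda$. Then $\lambda\asymp\mu_n$ and $|\mu_k-\lambda|\ge|\mu_k-\mu_n|/2$ for all $k$.

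The vector $y=\lambda^{-1}(I+E)M^{1/2}\psi$ satisfies $\psi=M^{1/2}y$ and $(\lambda^{-1}M-I)y=E'y$. With $\Sigma=\sum_ll^{-\beta}|y_l|$, which is finite and positive, this gives
$$
|\mu_k/\lambda-1|\,|y_k|\lesssim k^{-\beta}\Sigma\qquad\text{for all }k. \tag{23}
$$
For $k\ne n$, (12) and (18) turn this into $|y_k|\lesssim k^{1-\beta}\Sigma/|k-n|$. Therefore
$$
\Sigma\le n^{-\beta}|y_n|+C\Sigma\sum_{k\ne n}\frac{k^{1-2\beta}}{|k-n|}\le n^{-\beta}|y_n|+C\Sigma\, n^{1-2\beta}\log n .
$$
For large $n$, we conclude that $\Sigma\le2n^{-\beta}|y_n|$. Then (23) with $k=n$ gives $|\mu_n/\lambda-1|\le Cn^{-2\beta}$. With $k\ne n$, (23) and (12) give
$$
\sum_{k\ne n}\frac{\langle\psi,\phi_k\rangle^2}{\langle\psi,\phi_n\rangle^2}\lesssim\sum_{k\ne n}(kn)^{-2\beta}\frac{\mu_k\mu_n}{(\mu_k-\mu_n)^2}\lesssim\sum_{k\ne n}\frac{(kn)^{1-2\beta}}{(k-n)^2}\lesssim n^{2-4\beta}.
$$

It remains to show that $n=j$ for the $j$-th eigenvalue. Replace $E$ by $uE$, with $0\le u\le1$; all the bounds above hold uniformly in $u$. The $j$-th eigenvalue is continuous in $u$, is of order $\mu_j$, and equals $\mu_j$ at $u=0$. For large $n$, the intervals $\{\lambda:|\mu_n/\lambda-1|\le Cn^{-2\beta}\}$ are disjoint, because $2\beta>1$. For large $j$, the eigenvalue therefore stays in the $j$-th interval.

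This proves the first display of the theorem for large $j$. For bounded $j$ it holds after enlarging the constants. The remaining claims follow from it, Theorem A.1 and (17). ∎

*Proof of Theorem 2.* Work on an event of probability at least $1-\eta$ on which the four quantities in Lemma A.3 are $O(\epsilon_H)$. Constants may now depend on $\eta$. The operator $U_{\widehat\kappa}$ is unitary. For large $j$, Theorems 1 and A.1 therefore give
$$
d(\widehat\psi_j,\psi_j)\lesssim j|\widehat a-a|+\|U_{\widehat\kappa}q_j-U_\kappa q_j\|+j^{-1}+j^{1-2\beta}.
$$
Moreover,
$$
\|U_{\widehat\kappa}q_j-U_\kappa q_j\|\lesssim\|q_j\|_\infty\|\widehat\kappa'-\kappa'\|_\infty+\|q_j'\|_\infty\|\widehat\kappa-\kappa\|\lesssim\epsilon_H^{1/2}+j\epsilon_H .
$$
Since $\epsilon_H^{1/2}\le j^{-1}+j\epsilon_H$ and $d\le2$, the eigenfunction bound follows for all $j$.

By (19) and Lemma A.3,
$$
\log\frac{\widehat\lambda_j}{\Lambda^a\mu_j(a)}=(\widehat a-a)\log(K_H/j)+O(\epsilon_H).
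$$
Theorem 1 now gives the eigenvalue bound. ∎

*Proof of Theorem 3.* Suppose that two laws have total variation distance at most $1/2$, and that their targets are at distance $\rho$. Then any estimator errs by at least $\rho/2$ with probability at least $1/4$ under one of them. We compare $P_0$ with two kinds of alternatives. Below, $c$ is a sufficiently small constant.

**Changing the remainder.** Let $\tau=c\min(j^{-1},j^{-2\beta},v_j)$ and $\Gamma_1=M+\Delta$, where
$$
\Delta=\tau\mu_j(\phi_j\otimes\phi_{j+1}+\phi_{j+1}\otimes\phi_j)\qquad\text{or}\qquad\Delta=\tau\mu_j\,\phi_j\otimes\phi_j. \tag{24}
$$
By Lemma A.4(1), $|\langle\Delta f,f\rangle|\lesssim\tau j^{2\beta}\|f\|^2_{-a/2-\beta}$. Hence $\Gamma_1\in\mathcal G(\beta,S)$ with $\ell\equiv1$.

We have $\sup_t|\Delta(t,t)|\lesssim\|\Delta\|_\otimes\lesssim\tau$ and $\|\Delta\|\lesssim\tau j^{-a}$. Apply Lemma A.6 with $\Delta$ in the role of either $\Delta'$ or $\Delta''$. The better choice gives
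$$
\mathrm{TV}\lesssim\sqrt N\,\tau\min(1,mj^{-a})\lesssim\tau/v_j\le c .
$$
Since $\tau\le c/j$, the order of the eigenvalues is preserved. The first choice in (24) rotates $\phi_j$ through an angle $\gamma$ with $\tan2\gamma=2\tau\mu_j/(\mu_j-\mu_{j+1})\asymp j\tau$. The second multiplies $\mu_j$ by $1+\tau$.

This proves (ii). Under the conditions of (i), $\tau=cj^{-2\beta}$. We then obtain separations of order $j^{1-2\beta}$ for $\psi_j$ and $j^{-2\beta}$ for $\log\lambda_j$.

**Changing the local regularity.** Write $K=K_H$ and $\epsilon=\epsilon_H$, and let $0<\delta\le c\epsilon$. Note that $\delta\log K$ is small. Consider the two choices

- (a) $a_1=a$ and $\ell_1(t)=1+\delta t$;
- (b) $a_1=a\pm\delta$ and $\ell_1^2\equiv K^{a_1-a}$, with the sign chosen so that $a_1$ is admissible.

Split $M_a=M_a^{\rm lo}+M_a^{\rm hi}$ by restricting the symbol to $|\xi|\le K$ and to $|\xi|>K$. Set
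$$
\Delta'=\ell_1M_{a_1}^{\rm lo}\ell_1-M_a^{\rm lo},\qquad\Delta''=\ell_1M_{a_1}^{\rm hi}\ell_1-M_a^{\rm hi}.
$$
We claim that
$$
\begin{gathered}
\|\Delta'\|_\otimes^2\lesssim\delta^2K,\qquad\|\Delta''\|^2\lesssim\delta^2K^{1-2a},\qquad\sup_t|\Delta''(t,t)|\lesssim\delta,\\
|\langle\Delta'f,f\rangle|\lesssim\delta K^{2\beta}\|f\|^2_{-a_1/2-\beta}.
\end{gathered}\tag{25}
$$
In case (b), the kernels are stationary. Their symbols are the two restrictions of $\langle\xi\rangle^{-a}\vartheta(\xi)$, where
$$
|\vartheta(\xi)|=\big|(K/\langle\xi\rangle)^{a_1-a}-1\big|\lesssim\delta\max(K/\langle\xi\rangle,\langle\xi\rangle/K)^{\underline H/2}.
$$
The first three bounds in (25) follow by integration and Lemma A.6. The fourth follows by comparing symbols. In case (a), multiplication by $t$ is bounded in every norm involved, so the same computation applies with $\vartheta\equiv\delta$.

If $K=m^{1/a}$, take $\Gamma_1=M+\Delta'+\Delta''=\ell_1M_{a_1}\ell_1$. Otherwise take $\Gamma_1=M+\Delta''=\ell_1M_{a_1}\ell_1-\Delta'$; in this case $\delta K^{2\beta}\le c$ by (8). In both cases $\Gamma_1\in\mathcal G(\beta,S)$ with parameters $(a_1,\ell_1)$. Lemma A.6, (25) and (8) give $\mathrm{TV}\lesssim\delta/\epsilon\le c$.

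**Separation of the eigenvalues.** Take $\delta=c\epsilon$. By Theorem 1 and (19), the change in $\log\lambda_j$ has modulus
$$
\delta+O(\delta^2+j^{-2\beta})\ \text{ in case (a)},\qquad \delta|\log(j/K)|+O(\delta+j^{-2\beta})\ \text{ in case (b)}.
$$
The largest of these two separations and the one from (24) is at least a constant times $r_j^\lambda$.

**Separation of the eigenfunctions.** Use case (a) with $\delta=c\min(\epsilon,1/j)$. The time change satisfies
$$
\kappa'=1+O(\delta),\qquad\kappa(t)-t=-\delta t(1-t)/a+O(\delta^2),\qquad|\kappa(t)-t|\lesssim\delta t(1-t).
$$
Since $x|h'(x)|\lesssim1$, the two terms of (17) that involve $h$ change by $O(\delta)$. Hence, uniformly in $t$,
$$
U_\kappa q_j(t)-q_j(t)=\sqrt2\,a^{-1}\omega\delta\,t(1-t)\sin(\omega t+\theta_\omega)+O(\delta+j^2\delta^2).
$$
For large $j$ and small $c$, this gives $d(U_\kappa q_j,q_j)\asymp j\delta$. By Theorems 1 and A.1, the $j$-th eigenfunctions of $\Gamma_1$ and $M$ are at distance at least $c'j\delta-Cj^{1-2\beta}$. The larger of this separation and the one from (24) is at least a constant times $r_j^\psi$. ∎

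*Proof of Corollary 1.* Estimate the projection of $\Gamma$ on histograms with $\lceil N^{1/4}\rceil$ bins, using averages of the statistics $Z_Q$. In operator norm, the bias is $O(N^{-H/4})$, since $\mathbb E(X_s-X_t)^2\lesssim|s-t|^{2H}$. By (11), the stochastic error is $O_{\mathbb P}(N^{-1/4})$.

By Theorem 1 and Assumption 2, $\lambda_j-\lambda_{j+1}\ge cj^{-4}$ for all $j$, with $c$ depending also on $c_0$. The Weyl and Davis–Kahan inequalities therefore give uniform consistency for $j\le\log N$. For $j>\log N$, use the Algorithm and Theorem 2, noting that $\epsilon_H\log K_H\to0$. This proves sufficiency.

For necessity, note that $j_*\to\infty$ and $\epsilon_H\le j_*^{-2\beta}$, so $j_*\epsilon_H\to0$. If either condition fails, then along a subsequence $J\ge j_*$ and the corresponding rate $r_J^\psi$ or $r_J^\lambda$ is bounded below. Apply Theorem 3(i) with $j=J$. The alternatives in its proof converge to $M$ in operator norm, so they eventually satisfy Assumption 2. ∎

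*Proof of Theorem 4.* Let $x=(\log N/N)^{1/2}$ and $n=\lfloor x^{-1/(2\beta)}\rfloor$. The claimed rates are of order $nx\asymp n^{1-2\beta}$ and $x$. Constants may depend on $c_0$.

**Indices $j>n$.** Let $I\subset(0,1)$ be a closed interval with rational endpoints. By Lemma A.2 and the Borel–Cantelli lemma, $K^a\int_I\langle X^{(1)},w_{K,t}\rangle^2dt\to\int_Ig$ almost surely along powers of two. Ratios of successive integrals determine $a$, and the limits then determine $\ell$. A single curve thus gives $\Lambda^a\mu_j$ and $U_\kappa\phi_j$ exactly. By Theorem 1, these have the required accuracy.

**Indices $j\le n$.** Use the eigen-elements of the empirical covariance $\widetilde\Gamma=N^{-1}\sum_iX^{(i)}\otimes X^{(i)}$. We rely on the following consequence of Jirak and Wahl (2023, Theorems 1 and 2). Let $\Gamma,\Gamma'$ be covariance operators with $|\langle(\Gamma'-\Gamma)\psi_k,\psi_l\rangle|\le y\sqrt{\lambda_k\lambda_l}$ for all $k,l$. Suppose that $\lambda_j$ is simple and that
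$$
\sum_{k\ne j}\frac{\lambda_k}{|\lambda_j-\lambda_k|}+\frac{\lambda_j}{\min_{k\ne j}|\lambda_j-\lambda_k|}\le\frac1{3y}. \tag{26}
$$
Then the eigen-elements of $\Gamma'$ satisfy
$$
|\lambda_j'/\lambda_j-1|\le Cy,\qquad d^2(\psi_j',\psi_j)\le Cy^2\sum_{k\ne j}\frac{\lambda_j\lambda_k}{(\lambda_j-\lambda_k)^2}.
$$

By Theorem 1 and Assumption 2, the left side of (26) is $O(j\log2j)$, and the last sum is $O(j^2)$. Let $\Pi$ be the projection on the first $\lceil N^{3/\underline H}\rceil$ eigenfunctions of $\Gamma$. By Bernstein's inequality and a union bound, the pair $\Pi\Gamma\Pi$, $\Pi\widetilde\Gamma\Pi$ satisfies the entrywise condition with $y=Cx$, with probability tending to one. Since $xn\log n\to0$, we obtain errors $O(x)$ and $O(jx)$ simultaneously for $j\le n+1$.

In operator norm,
$$
\|\widetilde\Gamma-\Pi\widetilde\Gamma\Pi\|\le2\big\{\operatorname{tr}\widetilde\Gamma\cdot\operatorname{tr}((I-\Pi)\widetilde\Gamma)\big\}^{1/2}=O_{\mathbb P}(N^{-3}).
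$$
The first $n$ gaps of $\Pi\widetilde\Gamma\Pi$ are at least $cN^{-2}$. Removing $\Pi$ therefore changes both losses by $O_{\mathbb P}(N^{-1})$.

**Lower bounds.** Use the alternatives (24) with $\tau=cn^{-2\beta}$, one for each even $j\in[n,2n]$. They all have $\ell\equiv1$ and the same $H$, and they satisfy Assumption 2 for large $N$. Each changes the law of at most two scores. Its Kullback–Leibler divergence from the model $\Gamma=M$ is $O(N\tau^2)$, which is at most $(\log n)/10$ for small $c$.

In the supremum losses, the alternatives of the first kind are separated by at least a constant times $n\tau$. Those of the second kind are separated by at least a constant times $\tau$. The multiple testing bound of Tsybakov (2009, Theorem 2.5) gives both lower bounds. ∎
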